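# The convexity of the value function of a nonconvex variational problem: a proof by finite-dimensional minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán, Jourani and Mastroeni proved that the value function of a nonconvex integral problem on $[0,1]$, with finitely many integral constraints and a closed convex target set, is convex. Their argument invokes Olech's version of the Lyapunov theorem. We prove their theorem in full, under the same assumptions, without invoking any theorem of Lyapunov type. The set along which two admissible functions must be spliced is read off from the first-order condition for minimizing a convex function on a finite-dimensional space. We then recover, without a maximum principle, their Hamiltonian optimality condition, strong duality (for a conic target, a finite optimal value and a relative interior condition), and the fact that local minima of finite value are global.

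**Key words.** Nonconvex variational problems, value function, Lyapunov theorem, best $L^1$ approximation, strong duality, local minima.

## 1 Introduction and statement of the problem

For $a\in\mathbb R^m$, let $(P(a))$ be the problem

$$\psi(a)\doteq\inf\{f(z): z\in K(a)\},\qquad K(a)\doteq\{z\in\mathcal Z: g(z)\in -W+a\},\tag{1.1}$$

where $\inf\emptyset=+\infty$ and

$$f(z)\doteq\int_0^1 f_0(t,z(t))\,dt,\qquad g(z)\doteq\int_0^1 g_0(t,z(t))\,dt .$$

The standing assumptions are those of Flores-Bazán, Jourani and Mastroeni [4]. The set $W\subseteq\mathbb R^m$ is nonempty, closed and convex, and $\mathcal Z$ consists of the integrable selections of a measurable mapping $Z:[0,1]\rightrightarrows\mathbb R^n$ with nonempty closed values. The integrand $f_0:[0,1]\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is Borel, and lower semicontinuous in its second variable for a.e. $t$. The integrand $g_0:[0,1]\times\mathbb R^n\to\mathbb R^m$ is a Carathéodory function, with $g_0(\cdot,z(\cdot))$ integrable for every $z\in\mathcal Z$. In addition:

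- for some $z_0\in\mathcal Z$,
$$f(z_0)<+\infty;\tag{1.2}$$
- for some $\alpha\in\mathbb R^n$ and some integrable $\beta$,
$$f_0(t,\xi)\ge\langle\alpha,\xi\rangle+\beta(t)\quad\text{for a.e. }t\text{ and all }\xi\in\mathbb R^n.\tag{1.3}$$

The main theorem of [4], Theorem 3.2, states that $\psi$ is convex and describes its epigraph. Its difficulty lies in the convexity of a set of integrals, which is quoted there from Olech's extension [15] of the Lyapunov theorem [13]. The choice $Z(t)=\{0,1\}$, $f_0=0$, $g_0(t,\xi)=\xi h(t)$, $W=\{0\}$ shows that the theorem of [4] itself contains Lyapunov's convexity statement for an integrable density $h$. A simpler proof therefore has to simplify this step.

Several short proofs of Lyapunov's theorem are known. Lindenstrauss [12] uses the Banach–Alaoglu and Krein–Milman theorems. The elementary proofs of Halmos [7] and Ross [18] combine an induction on the dimension with a limiting construction of sets. Tardella [19] relies on the Shapley–Folkman theorem; see also Artstein [1]. The Hobby–Rice theorem [9], which Pinkus [16] derives from Borsuk's antipodal theorem, gives the proportion $1/2$, and other proportions follow by iteration.

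The work closest to ours is that of Mazzola and Nguyen [14], which builds on [2]. They minimize a generic linear cost over relaxed controls. The cost is supplied by a Baire category argument and Lusin's theorem, the minimizer by weak\* compactness, and a multiplier by separation. The idea of breaking ties with a generic cost is present in those papers.

Our proof rests on two observations. It is enough to minimize over the finite-dimensional multiplier. Moreover, a counting argument finds a suitable cost among the functions $1/(t+c)$. The result, Lemma 2.1, treats every dimension and every proportion at once. It needs no induction, no sequence of approximating sets, no infinite-dimensional compactness and no antipodal theorem. The function being minimized is the quantile regression loss of Koenker and Bassett [10], and for the proportion $1/2$ its first-order condition is the classical one for best $L^1$ approximation [11]. We have not found this proof of Lyapunov convexity in the literature.

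Section 2 fixes the notation and proves the lemma, and Section 3 proves the main theorem. These two sections form the complete proof. Sections 4 and 5 recover, by standard arguments, the optimality, duality and local-to-global results of [4]. We do not treat Sections 6 and 7 of [4], or the closedness part of Olech's theorem used there for existence.

## 2 Notation and a splitting lemma

We write $\chi_B$ for the characteristic function of $B$, $\operatorname{meas}$ for Lebesgue measure, and $\operatorname{ri}$ for the relative interior. For $\gamma:\mathbb R^m\to\mathbb R\cup\{\pm\infty\}$, put $\operatorname{dom}\gamma\doteq\{a:\gamma(a)<+\infty\}$ and

$$\operatorname{epi}\gamma\doteq\{(r,a)\in\mathbb R\times\mathbb R^m:\gamma(a)\le r\},\qquad \operatorname{epi}^0\gamma\doteq\{(r,a)\in\mathbb R\times\mathbb R^m:\gamma(a)<r\}.$$

The lower semicontinuous hull $\bar\gamma$ is defined by $\operatorname{epi}\bar\gamma=\overline{\operatorname{epi}\gamma}$. We use two textbook facts [17, Theorem 6.3 and Lemma 7.3]. A convex subset of a Euclidean space has the same relative interior as its closure, and every convex $\gamma$, proper or not, satisfies

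$$\operatorname{ri}(\operatorname{epi}\gamma)=\{(r,a): a\in\operatorname{ri}(\operatorname{dom}\gamma),\ \gamma(a)<r\}.\tag{2.1}$$

The *splice* of two functions $\phi_1,\phi_2$ along a measurable set $B\subseteq[0,1]$ is $\phi_1\chi_B+\phi_2\chi_{[0,1]\setminus B}$. A set $K$ of integrable functions is *decomposable* if it is closed under splicing. We set $I(K)\doteq\{\int_0^1\phi:\phi\in K\}$.

**Lemma 2.1.** *For every $h\in L^1([0,1],\mathbb R^d)$ and $0<\theta<1$ there is a measurable $B\subseteq[0,1]$ with*

$$\int_B h(t)\,dt=\theta\int_0^1h(t)\,dt.$$

*Proof.* Let $V\subseteq L^1([0,1],\mathbb R)$ be the span of the components $h_1,\dots,h_d$ of $h$, and put $\rho(s)\doteq\max\{s,0\}-\theta s$. The function $\rho$ is Lipschitz and $\rho(s)\ge\min\{\theta,1-\theta\}|s|$. Hence, for each $c>0$,

$$J_c(v)\doteq\int_0^1\rho\Big(v(t)-\frac1{t+c}\Big)\,dt$$

is continuous and coercive on the finite-dimensional space $V$. Choose a minimizer $v_c$, and set $E_c\doteq\{t: v_c(t)=1/(t+c)\}$.

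Some $E_c$ is null. Indeed, for distinct $c_0,\dots,c_d$ there is a nontrivial relation $\sum_j\alpha_jv_{c_j}=0$, since $\dim V\le d$. Thus $\sum_j\alpha_j/(t+c_j)=0$ a.e. on $\bigcap_jE_{c_j}$. This rational function has a pole, so it has only finitely many zeros, and the intersection is null. Consequently, in any finite family of the sets $E_c$, almost every point lies in at most $d$ members, and their measures add up to at most $d$. It follows that only countably many $E_c$ have positive measure.

Fix $c$ with $E_c$ null, and let $B\doteq\{t:v_c(t)>1/(t+c)\}$. We have $\rho'=1-\theta$ on the positive half-line and $\rho'=-\theta$ on the negative one. By minimality and dominated convergence,

$$0=\frac{d}{ds}J_c(v_c+sh_i)\Big|_{s=0}=\int_0^1(\chi_B(t)-\theta)\,h_i(t)\,dt,\qquad i=1,\dots,d.\qquad\square$$

**Remark 2.2.** Up to a sign and a constant, minimizing $J_c$ is the Lagrangian dual of minimizing $\int_0^1u(t)/(t+c)\,dt$ subject to $0\le u\le1$ and $\int_0^1uh=\theta\int_0^1h$. The latter is a problem of the type studied in [14]. The proof above uses neither this problem nor any duality theorem.

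## 3 Convexity of the value function

Put $C_0\doteq\{z\in\mathcal Z:f(z)<+\infty\}$ and $F(z)\doteq(f(z),g(z))$. By (1.3), $f_0(\cdot,z(\cdot))$ is integrable for $z\in C_0$. Let $K_0$ be the set of pairs $(u,v)\in L^1([0,1],\mathbb R^{1+m})$ for which some $z\in\mathcal Z$, called a *witness*, satisfies

$$u(t)\ge f_0(t,z(t)),\qquad v(t)-g_0(t,z(t))\in W\qquad\text{for a.e. }t.$$

The following is [4, Theorem 3.2].

**Theorem 3.1.** *Under the assumptions of Section 1:*

*(a) $K_0$ is decomposable, $I(K_0)$ is convex, and*
$$I(K_0)=F(C_0)+(\mathbb R_+\times W)\subseteq\operatorname{epi}\psi .$$

*(b) $(r,a)\in\operatorname{epi}\psi$ if and only if $(r+\frac1k,a)\in F(C_0)+(\mathbb R_+\times W)$ for all $k\ge1$. The function $\psi$ is convex, and*
$$I(K_0)\subseteq\operatorname{epi}\psi\subseteq\overline{I(K_0)}.$$

*(c) $(r,a)\in\operatorname{ri}(\operatorname{epi}\bar\psi)$ if and only if $a\in\operatorname{ri}(\operatorname{dom}\bar\psi)$ and $(r-\frac1k,a)\in\operatorname{epi}\psi$ for all sufficiently large $k$. For every $A\subseteq\operatorname{ri}(\operatorname{dom}\bar\psi)$,*
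$$\operatorname{ri}(\operatorname{epi}\bar\psi)\cap(\mathbb R\times A)=\operatorname{epi}^0\psi\cap(\mathbb R\times A),\qquad \operatorname{epi}\bar\psi\cap(\mathbb R\times A)=\operatorname{epi}\psi\cap(\mathbb R\times A).$$

*Proof.* (a): A splice of $\phi_1,\phi_2\in K_0$ is witnessed by the same splice of their witnesses, so $K_0$ is decomposable. Given $0<\theta<1$, take $B$ from Lemma 2.1 with $h=\phi_1-\phi_2$. The splice along $B$ has integral

$$\int_0^1\phi_2+\int_B(\phi_1-\phi_2)=\theta\int_0^1\phi_1+(1-\theta)\int_0^1\phi_2 .$$

Hence $I(K_0)$ is convex.

If $z$ witnesses $(u,v)\in K_0$, then $f(z)\le\int_0^1u<+\infty$. Also $\int_0^1v-g(z)\in W$, because $W$ is an intersection of closed half-spaces. Conversely, for $z\in C_0$ and $(s,w)\in\mathbb R_+\times W$, the pair $(f_0(\cdot,z(\cdot))+s,\ g_0(\cdot,z(\cdot))+w)$ belongs to $K_0$ and has integral $F(z)+(s,w)$. This proves the equality in (a), which can be rewritten as

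$$(r,a)\in I(K_0)\iff f(z)\le r\ \text{ for some }z\in K(a).\tag{3.1}$$

In particular $I(K_0)\subseteq\operatorname{epi}\psi$.

(b): By (3.1) and the definition of an infimum,

$$\operatorname{epi}\psi=\bigcap_{k\ge1}\Big(I(K_0)-\big(\tfrac1k,0\big)\Big).$$

This is the stated equivalence. It also shows that $\operatorname{epi}\psi$ is convex and contained in $\overline{I(K_0)}$.

(c): The convex set $\operatorname{epi}\psi$ and its closure $\operatorname{epi}\bar\psi$ have the same relative interior. Describe this set by (2.1), once for $\psi$ and once for $\bar\psi$. Comparing projections onto $\mathbb R^m$ gives $\operatorname{ri}(\operatorname{dom}\psi)=\operatorname{ri}(\operatorname{dom}\bar\psi)$, and comparing fibres gives $\psi=\bar\psi$ on this set. Thus

$$\operatorname{ri}(\operatorname{epi}\bar\psi)=\{(r,a):a\in\operatorname{ri}(\operatorname{dom}\bar\psi),\ \psi(a)<r\}.$$

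This formula gives the equivalence and the first identity in (c). The equality $\psi=\bar\psi$ on $A$ gives the second identity. $\square$

## 4 Optimality conditions and strong duality

A *solution* of $(P(0))$ is a $\bar z\in K(0)$ with $f(\bar z)=\psi(0)<+\infty$. Let $N_W(\bar w)\doteq\{p:\langle p,w-\bar w\rangle\le0\ \ \forall w\in W\}$, and define the Hamiltonian

$$H(t,p)\doteq\sup_{\xi\in Z(t)}\{\langle p,g_0(t,\xi)\rangle-f_0(t,\xi)\}.$$

Since $z\in K(a)$ means that $z\in\mathcal Z$ and $a=g(z)+w$ for some $w\in W$, we have, for $r\in\mathbb R$ and $p\in\mathbb R^m$,

$$\psi(a)\ge r+\langle p,a\rangle\ \ \forall a\iff f(z)-\langle p,g(z)\rangle-\langle p,w\rangle\ge r\ \ \forall(z,w)\in C_0\times W.\tag{4.1}$$

In [4, Theorem 4.1] the next result is derived from a maximum principle. We use instead the usual interchange of minimization and integration (cf. [8]). It rests on the following selection theorem [3, Theorems III.22 and III.23]. If $\Gamma\subseteq[0,1]\times\mathbb R^n$ belongs to the product of the Lebesgue and Borel $\sigma$-algebras, then its projection $T$ onto $[0,1]$ is Lebesgue measurable, and $\Gamma$ contains the graph of a measurable function on $T$.

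**Theorem 4.1.** *For $\bar z\in K(0)$ and $p\in\mathbb R^m$, the following are equivalent:*

*(a) $\bar z$ solves $(P(0))$ and $p\in\partial\psi(0)$;*

*(b) $p\in N_W(-g(\bar z))$ and $H(t,p)=\langle p,g_0(t,\bar z(t))\rangle-f_0(t,\bar z(t))$ for a.e. $t$.*

*Proof.* Put $\ell(t,\xi)\doteq f_0(t,\xi)-\langle p,g_0(t,\xi)\rangle$. Both conditions imply $\bar z\in C_0$; for (b), use $\ell(t,\bar z(t))\le\ell(t,z_0(t))$ and (1.2).

Take $r=f(\bar z)$ in (4.1). The left side is then equivalent to (a), since at $a=0$ it forces $f(\bar z)=\psi(0)$. The right side says that $(\bar z,-g(\bar z))$ minimizes a sum of a function of $z$ and a function of $w$. So (a) holds if and only if $p\in N_W(-g(\bar z))$ and $\bar z$ minimizes $\int_0^1\ell(t,z(t))\,dt$ over $C_0$.

The Hamiltonian equality implies this minimality by integration. Conversely, suppose the equality fails. After discarding a null set of values of $t$, apply the selection theorem to

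$$\Gamma\doteq\{(t,\xi):\xi\in Z(t),\ \ell(t,\xi)<\ell(t,\bar z(t))\}.$$

Its projection has positive measure, so the selection is bounded on a set of positive measure. Replacing $\bar z$ by the selection on that set gives $z\in\mathcal Z$ with $\int_0^1\ell(t,z(t))\,dt<\int_0^1\ell(t,\bar z(t))\,dt$. Then $z\in C_0$, and $\bar z$ is not a minimizer. $\square$

Convexity supplies the multiplier. The next statement contains [4, Corollaries 3.7 and 4.2].

**Corollary 4.2.** *Assume that $\psi(0)\in\mathbb R$ and $0\in\operatorname{ri}(g(C_0)+W)$.*

*(a) $\partial\psi(0)\neq\emptyset$. A function $\bar z\in K(0)$ solves $(P(0))$ if and only if Theorem 4.1(b) holds for some $p$.*

*(b) If $W$ is also a cone, there is $\lambda\in\mathbb R^m$ with $\langle\lambda,w\rangle\ge0$ for all $w\in W$ and*

$$\psi(0)=\inf_{z\in\mathcal Z}\{f(z)+\langle\lambda,g(z)\rangle\}=\inf\{f(z):z\in\mathcal Z,\ \langle\lambda,g(z)\rangle\le0\}.\tag{4.2}$$

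*A function $\bar z\in K(0)$ solves $(P(0))$ if and only if $\langle\lambda,g(\bar z)\rangle=0$ and $f(\bar z)$ equals the first infimum in (4.2).*

*Proof.* (a): We have $\operatorname{dom}\psi=g(C_0)+W$. A convex function that is finite at a relative interior point of its domain is proper and has a subgradient there [17, Theorems 7.2 and 23.4]. Now apply Theorems 3.1 and 4.1.

(b): Take $p\in\partial\psi(0)$, set $\lambda=-p$, and use (4.1) with $r=\psi(0)$. Scaling $w$ shows that $\langle\lambda,w\rangle\ge0$ on $W$. Taking $w=0$ shows that $\psi(0)$ is at most the first infimum in (4.2), which is at most the second. The second is at most $\psi(0)$, because $\langle\lambda,g(z)\rangle\le0$ on $K(0)$. This proves (4.2).

For a solution $\bar z$ we obtain $f(\bar z)\le f(\bar z)+\langle\lambda,g(\bar z)\rangle\le f(\bar z)$, so $\langle\lambda,g(\bar z)\rangle=0$. The rest of the equivalence follows from (4.2). $\square$

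## 5 Local minima are global

As in [4, Section 5], we now drop (1.3). We set $f(z)=+\infty$ when the positive part of $f_0(\cdot,z(\cdot))$ is not integrable, and allow the value $-\infty$.

Theorem 5.1 of [4] assumes $0\in\operatorname{int}(g(C_0)+W)$ and uses necessary conditions for a nonsmooth Bolza problem. Lemma 2.1 makes both unnecessary. Results of this kind are due to Giner [5, 6], and we claim no novelty for the statement.

**Theorem 5.1.** *Let $\bar z\in K(a)$, with $f(\bar z)<+\infty$, be a local minimizer of $(P(a))$ for the $L^1$ norm. Then $\bar z$ is a global minimizer.*

*Proof.* Suppose that $z\in K(a)$ and $f(z)<f(\bar z)$. Then $f(\bar z)$ is finite. For large $N$, the integrable function $u\doteq\max\{f_0(\cdot,z(\cdot)),-N\}$ satisfies $\int_0^1u<f(\bar z)$. Given $0<\theta<1$, apply Lemma 2.1 to

$$h(t)\doteq\big(u(t)-f_0(t,\bar z(t)),\ \ g_0(t,z(t))-g_0(t,\bar z(t)),\ \ \|z(t)-\bar z(t)\|\big).$$

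Let $z_\theta\in\mathcal Z$ equal $z$ on the resulting set $B$ and $\bar z$ elsewhere. Then

$$f(z_\theta)\le\theta\int_0^1u+(1-\theta)f(\bar z)<f(\bar z),\qquad g(z_\theta)=\theta g(z)+(1-\theta)g(\bar z)\in-W+a,$$

and $\|z_\theta-\bar z\|_{L^1}=\theta\|z-\bar z\|_{L^1}$. For small $\theta$ this contradicts local minimality. $\square$
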